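\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Max $K$-armed bandit: \\ A short regret analysis of ExtremeHunter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper concerns the \textit{max $K$-armed bandit problem} with second order Pareto rewards. We first give a short proof of the regret bound of \citet{achab2017} for \textsc{ExtremeHunter} and \textsc{ExtremeETC}. It integrates a union bound over the reward levels, needs no Fr\'echet approximation, and removes one of the two terms of the bound. We next obtain an asymptotic equivalent of the regret, which yields the matching lower bound without its additional assumptions.
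\end{abstract}

\section{Introduction}

In the \textit{max $K$-armed bandit problem} of \citet{cicirello2005}, a learner faces $K\ge 2$ arms with unknown reward distributions and keeps only the largest reward it sees. At each round $t\le n$, its strategy $\pi$ selects an arm $I_t$ in view of the past and observes a draw $X_{I_t,t}$ from that arm. With
\[
G_n^{(k)}=\max_{t\le n}X_{k,t}\qquad\text{and}\qquad G_n^{(\pi)}=\max_{t\le n}X_{I_t,t},
\]
performance is measured by the expected \emph{extreme regret}
\[
\EE[R_n]=\max_{k\le K}\EE[G_n^{(k)}]-\EE[G_n^{(\pi)}].
\]
We work in the model of \citet{carpentier2014}, where rewards are nonnegative and \emph{second order Pareto}. For positive parameters $(\alpha,\beta,C,C')$, this means that the tail $p(x)=\PP(X>x)$ satisfies
\begin{equation}\label{eq:pareto}
|p(x)-Cx^{-\alpha}|\le C'x^{-\alpha(1+\beta)}\qquad\text{for all }x>0.
\end{equation}
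Let $\alpha>1$ be the smallest tail index, attained by a single arm, and let $b>0$ be a known lower bound on the parameters $\beta$. \citet{carpentier2014} introduced \textsc{ExtremeHunter} and bounded its regret by $\OO(n^{1/((1+b)\alpha)})$. The main theorem of \citet[Theorem~2]{achab2017} improves this, for both \textsc{ExtremeHunter} and their variant \textsc{ExtremeETC}, to
\begin{equation}\label{eq:target}
\EE[R_n]=\OO\left((\log n)^{2(2b+1)/b}\,n^{-(1-1/\alpha)}+n^{-(b-1/\alpha)}\right).
\end{equation}
Their proof approximates the gains of the oracle and of the learner by Fr\'echet means, and then subtracts. Both gains diverge, so the approximations have to be accurate. This calls for a quantitative Fr\'echet bound (their Theorem~1) and for a version of it restricted to an event, obtained by locating a quantile of the maximum (their Lemma~7). They also import estimates on the indices and on the law of the maximum \citep[Lemmas~1 and~3]{carpentier2014}.

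Later work deals with other algorithms. \citet{bhatt2021} use the Fr\'echet approximation to get a vanishing regret when the best arm has $\beta>1/\alpha$. The closest argument to ours is that of \citet{baudry2022}. Their Proposition~2 splits the regret into an exploration cost and the cost of a bad event, the latter through a truncation level that is tuned afterwards. They bound the exploration cost separately, with no second order condition (as we recall it, through the chance that the maximum falls among the discarded draws). We claim neither this splitting nor that observation as new, and their estimates offer another route to \eqref{eq:target} when combined with Lemma~2 of \citet{achab2017}, which rests on the index estimates just mentioned.

We simplify both halves of the analysis. First, we bound the probability that the oracle exceeds a level $x$ while the learner does not, and integrate in $x$. This single step covers exploration and the bad event, and does not approximate or truncate any maximum. Second, we compare the indices only through their exponents in $n$, so that continuity replaces the index estimates. The only outside input is the pair of confidence intervals from which the algorithms are built. The outcome is \eqref{eq:target} without its second term.

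Section~\ref{sec:max} contains the comparison of maxima, and Section~\ref{sec:upper} completes the proof of \eqref{eq:target}. The rest is not needed for that proof: Section~\ref{sec:lower} shows that the rate is exact, and the Appendix gives a direct proof of the Fr\'echet bound.

\section{Second-order Pareto distributions: comparison of two maxima}\label{sec:max}

A tail satisfying \eqref{eq:pareto} obeys $p(x)\le Ax^{-\alpha}$ for all $x>0$ whenever $A\ge\max(1,C+C')$, as one sees by treating $x\le1$ and $x\ge1$ separately. Nothing more is used in this section. Let $\alpha>1$ and $h=1/\alpha$. Splitting the integral at $x=(A/\varepsilon)^h$ gives, for $\varepsilon>0$,
\begin{equation}\label{eq:int}
\int_0^\infty\min(Ax^{-\alpha},\varepsilon)\dd x=\frac{A^h}{1-h}\,\varepsilon^{1-h}.
\end{equation}
This is the usual computation for bounding an expected maximum, see \textit{e.g.} \citet[Appendix~C.5]{abernethy2015}.

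\begin{lemma}{\sc (Comparison of maxima)}\label{lem:max}
Let $X_1,\ldots,X_n$ be i.i.d.\ nonnegative r.v.'s with tail $p(x)\le Ax^{-\alpha}$, and set $M_j=\max_{i\le j}X_i$. Let $1\le m\le n$ and $\delta>0$. Any r.v.\ $G\ge0$ such that $\PP(G<M_m)\le n\delta$ satisfies
\[
\EE[(M_n-G)_+]\le\frac{A^h}{1-h}\left(\frac{n-m}{m^{1-h}}+n\delta^{1-h}\right).
\]
\end{lemma}

\begin{proof}
Fix $x>0$ and write $p=p(x)$. By union bounds and $mp(1-p)^m\le mpe^{-mp}\le1$,
\begin{align*}
\PP(G\le x<M_n)&\le\PP(M_m\le x<M_n)+\PP(x<M_n,\ G<M_m)\\
&\le(n-m)\,p(1-p)^m+\min(np,n\delta)\\
&\le(n-m)\min(p,1/m)+n\min(p,\delta).
\end{align*}
The left-hand side integrates over $x>0$ to $\EE[(M_n-G)_+]$. Apply \eqref{eq:int} to each term on the right. \qed
\end{proof}

No independence between $G$ and the $X_i$'s is required, so $G$ may be the gain of an adaptive strategy.

\section{Regret of \textsc{ExtremeHunter} and \textsc{ExtremeETC}}\label{sec:upper}

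\subsection{Notation and preliminaries}

Arm $k$ has an $(\alpha_k,\beta_k,C_k,C')$-second order Pareto distribution on $[0,\infty)$, with tail $p_k$, and $0<b\le\min_k\beta_k$. As in \citet{achab2017}, we assume that, after relabelling,
\[
1<\alpha_1<\alpha_2\le\dots\le\alpha_K.
\]
Put $h_k=1/\alpha_k$ and $A=1+C'+\max_kC_k$. The symbols $\alpha,h,C,p$ without subscript refer to arm~$1$. Asymptotic notation refers to $n\to\infty$ with all these parameters fixed.

We realize the rewards as an independent array $(\widetilde X_{k,i})$, the $i$-th pull of arm $k$ returning $\widetilde X_{k,i}$. We set $M_j=\max_{i\le j}\widetilde X_{1,i}$.

\begin{lemma}{\sc (Best arm)}\label{lem:best}
For $n$ large enough, $\max_k\EE[G_n^{(k)}]=\EE[M_n]$.
\end{lemma}

\begin{proof}
Markov's inequality at level $n^{h_k}$ and the union bound give
\[
n^{h_k}\left(1-e^{-np_k(n^{h_k})}\right)\le\EE[G_n^{(k)}]\le n\int_0^\infty\min(p_k(x),1/n)\dd x.
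\]
By $np_k(n^{h_k})\to C_k$ and \eqref{eq:int}, both sides have order $n^{h_k}$. Finally, $h_1>h_k$ for $k\ne1$. \qed
\end{proof}

\subsection{The algorithms \citep{carpentier2014,achab2017}}

We keep the tuning of \citet[Section~3.2]{achab2017}:
\begin{gather*}
N=\left\lceil A_0(\log n)^{2(2b+1)/b}\right\rceil,\qquad \delta_0=n^{-2\alpha/(\alpha-1)}=n^{-2/(1-h)},\\
\Lambda_1(T)=\frac{D\sqrt{\log(1/\delta_0)}}{T^{b/(2b+1)}},\qquad
\Lambda_2(T)=\frac{E\sqrt{\log(T/\delta_0)}\,\log T}{T^{b/(2b+1)}}.
\end{gather*}
From the first $T$ rewards of arm $k$, the algorithms compute an estimator $\widetilde h_k(T)$ of $h_k$, and then
\[
\widetilde C_k(T)=T^{-2b/(2b+1)}\,\#\left\{i\le T:\ \widetilde X_{k,i}\ge T^{\widetilde h_k(T)/(2b+1)}\right\}.
\]
The estimator $\widetilde h_k$ and the positive constants $A_0,D,E$ are chosen so that, for all $k$ and $T\ge N$,
\begin{equation}\label{eq:ci}
\PP\left(|\widetilde h_k(T)-h_k|\le\Lambda_1(T),\ |\widetilde C_k(T)-C_k|\le\Lambda_2(T)\right)\ge1-2\delta_0.
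\end{equation}
These confidence intervals are due to \citet{kim2014,kim2015}, and both earlier analyses take them as given. The index of arm $k$ after $T$ pulls is
\begin{equation}\label{eq:index}
B_k(T)=\Gamma\left(1-\widetilde h_k(T)-\Lambda_1(T)\right)
\left(\bigl(\widetilde C_k(T)+\Lambda_2(T)\bigr)n\right)^{\widetilde h_k(T)+\Lambda_1(T)},
\end{equation}
read as $+\infty$ when the argument of $\Gamma$ is not positive.

Both algorithms begin with $N$ pulls of every arm. At each later round, \textsc{ExtremeHunter} pulls an arm whose current index is largest, whereas \textsc{ExtremeETC} keeps to one arm maximizing $B_k(N)$.

\subsection{Regret analysis}

\noindent{\bf Identifying the best arm.}
Let $\xi$ be the event that the two inequalities in \eqref{eq:ci} hold for all $k\le K$ and $N\le T\le n$. Its complement has probability at most $2Kn\delta_0$.

\begin{lemma}{\sc (Separation of the indices)}\label{lem:index}
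For $n$ large enough, on $\xi$, both algorithms pull only arm $1$ after round $KN$.
\end{lemma}

\begin{proof}
Uniformly over $N\le T\le n$, we have $T^{-b/(2b+1)}=\OO((\log n)^{-2})$, whence
\begin{equation}\label{eq:widths}
\Lambda_1(T)=\OO((\log n)^{-3/2}),\qquad\Lambda_2(T)=\OO((\log n)^{-1/2}).
\end{equation}
Thus, uniformly over these $T$ and over $\xi$, the index \eqref{eq:index} is
\[
B_k(T)=\Gamma(1-h_k+o(1))\,\bigl((C_k+o(1))\,n\bigr)^{h_k+o(1)}=n^{h_k+o(1)},
\]
because $h_k<1$ and $C_k>0$. For large $n$, every index of arm $1$ therefore exceeds every index of every other arm. \qed
\end{proof}

\noindent{\bf Bounding the regret.}
The next theorem contains \eqref{eq:target}.

\begin{theorem}{\sc (Regret bound)}\label{thm:upper}
For \textsc{ExtremeHunter} and \textsc{ExtremeETC},
\[
\EE[R_n]=\OO\left((\log n)^{2(2b+1)/b}\,n^{-(1-1/\alpha)}\right).
\]
In particular, this upper bound tends to zero for every $b>0$.
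\end{theorem}

\begin{proof}
Let $n$ be large and $m=n-(K-1)N$. By Lemma~\ref{lem:index}, arm $1$ is pulled $m$ times on $\xi$, so $\PP(G_n^{(\pi)}<M_m)\le2Kn\delta_0$. Use Lemma~\ref{lem:best}, then Lemma~\ref{lem:max} with $\delta=2K\delta_0$. Since $\delta_0^{1-h}=n^{-2}$,
\[
\EE[R_n]=\EE[M_n-G_n^{(\pi)}]\le\frac{A^h}{1-h}\left(\frac{(K-1)N}{m^{1-h}}+\frac{(2K)^{1-h}}{n}\right).
\]
As $m\sim n$, the right-hand side is $\OO(Nn^{h-1})$. \qed
\end{proof}

\begin{remark}
The interval for $C_k$ can be dispensed with, since Lemma~\ref{lem:index} only needs $\widetilde C_k(T)$ to stay between two positive constants. Let $z=T^{h_k/(2b+1)}$. If $|\widetilde h_k(T)-h_k|\le\Lambda_1(T)$ and $n$ is large, \eqref{eq:widths} places the threshold defining $\widetilde C_k(T)$ in $(z/2,2z)$. The numbers of draws above $z/2$ and above $2z$ are binomial, with means of order $T^{2b/(2b+1)}=\Omega((\log n)^4)$. By Chernoff's inequality, both are within a factor $2$ of their means with probability $1-o(\delta_0)$, which suffices. Only the accuracy of $\widetilde h_k$ then remains as an input, and this is the property by which \citet[Algorithm~1]{carpentier2014} specify that estimator.
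\end{remark}

\section{Matching lower bound on the extreme regret}\label{sec:lower}

\citet[Theorem~3]{achab2017} prove a lower bound of order $Nn^{h-1}$ when $b\ge1$ and $\alpha_2>2\alpha^2/(\alpha-1)$. Working level by level removes both conditions, and shows that the constant arising in their proof is exact.

\begin{theorem}{\sc (Equivalent of the regret)}\label{thm:exact}
For \textsc{ExtremeHunter} and \textsc{ExtremeETC},
\[
\EE[R_n]\sim h\,C^h\,\Gamma(1-h)\,(K-1)N\,n^{h-1}.
\]
\end{theorem}

\begin{proof}
Put $L=(K-1)N$ and $m=n-L$. Take $n$ so large that $m\ge n/2$ and Lemmas~\ref{lem:best} and~\ref{lem:index} apply. Let $Y$ be the largest of the $L$ initial rewards of arms $2,\ldots,K$, and let $G=\max(M_m,Y)$.

On $\xi$ we have $G_n^{(\pi)}=G$. Both variables are always bounded by the largest of the $Kn$ rewards $\widetilde X_{k,i}$ with $i\le n$, each of which has tail at most $Ax^{-\alpha}$. Hence
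\[
\left|\PP(G_n^{(\pi)}>x)-\PP(G>x)\right|\le Kn\min(Ax^{-\alpha},2\delta_0),
\]
which integrates to $\OO(1/n)$ by \eqref{eq:int}. Since $Y$ and $M_m$ are independent,
\begin{gather*}
\EE[R_n]=\int_0^\infty f_n(x)\dd x+\OO(1/n),\\
f_n(x)=(1-p(x))^m\left[1-(1-p(x))^L-\PP(Y>x)\right].
\end{gather*}

Substitute $x=n^hy$. For fixed $y>0$, we have $np(x)\to Cy^{-\alpha}$ and $Lp(x)\to0$, while $(n/L)\PP(Y>x)\le n\max_{k\ne1}p_k(x)\to0$. Therefore
\[
(n/L)f_n(n^hy)\longrightarrow Cy^{-\alpha}e^{-Cy^{-\alpha}}.
\]
The tail $p$ is positive and nonincreasing, and $p_k/p\to0$ at infinity for $k\ne1$. So there is $c\ge1$ with $p_k\le cp$ on $(0,\infty)$ for all $k$. The bracket in $f_n(x)$ is then a difference of two numbers in $[0,cLp(x)]$, and
\[
(n/L)|f_n(n^hy)|\le cn\min(p(n^hy),1/m)\le c\min(Ay^{-\alpha},2).
\]
By dominated convergence,
\[
\frac{n^{1-h}}{L}\,\EE[R_n]\longrightarrow\int_0^\infty Cy^{-\alpha}e^{-Cy^{-\alpha}}\dd y=h\,C^h\,\Gamma(1-h),
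\]
where the integral is computed by setting $s=Cy^{-\alpha}$. \qed
\end{proof}

\section{Conclusion}

The regret bound for \textsc{ExtremeHunter} and \textsc{ExtremeETC} follows from a union bound at each reward level and a comparison of exponents. The second order condition serves only to build the confidence intervals. In particular, the term $n^{-(b-1/\alpha)}$ in \eqref{eq:target} comes from approximating the two gains separately, and is absent from the regret itself.

Theorem~\ref{thm:exact} attributes the whole leading term to the initial exploration. It concerns these two algorithms only, and we do not address lower bounds valid for all strategies.

\begin{thebibliography}{8}

\bibitem[Abernethy et~al.(2015)]{abernethy2015}
Abernethy, J., Lee, C., and Tewari, A. (2015).
Fighting bandits with a new kind of smoothness.
arXiv:1512.04152.

\bibitem[Achab et~al.(2017)]{achab2017}
Achab, M., Cl\'emen\c{c}on, S., Garivier, A., Sabourin, A., and Vernade, C. (2017).
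Max $K$-armed bandit: On the ExtremeHunter algorithm and beyond.
arXiv:1707.08820.

\bibitem[Baudry et~al.(2022)]{baudry2022}
Baudry, D., Russac, Y., and Kaufmann, E. (2022).
Efficient algorithms for extreme bandits.
In \emph{AISTATS}, PMLR 151:2210--2248. arXiv:2203.10883.

\bibitem[Bhatt et~al.(2021)]{bhatt2021}
Bhatt, S., Li, P., and Samorodnitsky, G. (2021).
Extreme bandits using robust statistics.
arXiv:2109.04433.

\bibitem[Carpentier and Kim(2014)]{kim2014}
Carpentier, A. and Kim, A.~K.~H. (2014).
Adaptive confidence intervals for the tail coefficient in a wide second order class of Pareto models.
\emph{Electronic Journal of Statistics}, 8.

\bibitem[Carpentier and Kim(2015)]{kim2015}
Carpentier, A. and Kim, A.~K.~H. (2015).
Adaptive and minimax optimal estimation of the tail coefficient.
\emph{Statistica Sinica}, 25.

\bibitem[Carpentier and Valko(2014)]{carpentier2014}
Carpentier, A. and Valko, M. (2014).
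Extreme bandits.
In \emph{Advances in Neural Information Processing Systems 27}. arXiv:2604.24545.

\bibitem[Cicirello and Smith(2005)]{cicirello2005}
Cicirello, V.~A. and Smith, S.~F. (2005).
The max $K$-armed bandit: A new model of exploration applied to search heuristic selection.
In \emph{AAAI}.

\end{thebibliography}

\appendix

\section{Appendix}

\subsection{A direct proof of the Fr\'echet bound}

Theorem~1 of \citet{achab2017} was not used above, but it has an interest of its own. We keep the cut-off of \citet{carpentier2014} and the treatment of the bulk by \citet{achab2017}. The tail estimate, which the latter import, is proved here by the mean value theorem. The first and third terms below carry factors $4$ and $2$ in their statement.

\begin{proposition}{\sc (Distance to the Fr\'echet mean)}
Let $M_T$ be the maximum of $T$ i.i.d.\ nonnegative r.v.'s satisfying \eqref{eq:pareto}, with $h=1/\alpha<1$. Suppose that
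\begin{equation}\label{eq:T}
2C'T\ge\max\left\{(2C'/C)^{(1+\beta)/\beta},\ (8C)^{1+\beta}\right\}.
\end{equation}
Set $D_a=h\Gamma(a-h)$, $B=(2C'T)^{h/(1+\beta)}$ and $H=\frac12C(2C')^{-1/(1+\beta)}$. Then
\[
\left|\EE[M_T]-(TC)^h\Gamma(1-h)\right|\le\frac{D_2C^h}{T^{1-h}}+\frac{2C'D_{1+\beta}}{C^{1+\beta-h}T^{\beta-h}}+Be^{-HT^{\beta/(1+\beta)}}.
\]
The right-hand side is $o(T^h)$, and it is $o(1)$ if $\beta>h$.
\end{proposition}

\begin{proof}
Write $F=1-p$, $u=Cx^{-\alpha}$ and $r=C'x^{-\alpha(1+\beta)}$. Since $\int_0^\infty(1-e^{-Tu})\dd x=(TC)^h\Gamma(1-h)$, it suffices to bound $\int_0^\infty|F^T-e^{-Tu}|\dd x$. By \eqref{eq:pareto}, the numbers $F$ and $e^{-u}$ lie in $[0,e^{r-u}]$ and differ by at most $r+u^2/2$. At $x=B$ we have $Tr=1/2$, and \eqref{eq:T} gives $r\le u/2$ and $u\le1/8$.

For $x\le B$, monotonicity puts both $F^T$ and $e^{-Tu}$ in $[0,e^{-Tu(B)/2}]$. As $Tu(B)/2=HT^{\beta/(1+\beta)}$, this gives the third term. For $x\ge B$, the mean value theorem and $e^{Tr+u}\le e^{5/8}<2$ give
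\[
|F^T-e^{-Tu}|\le T(r+u^2/2)\,e^{(T-1)(r-u)}\le T(u^2+2r)\,e^{-Tu}.
\]
The first two terms follow from $r=C'(u/C)^{1+\beta}$ and $\int_0^\infty u^ae^{-Tu}\dd x=D_aC^hT^{h-a}$, valid for $a>h$. \qed
\end{proof}

\begin{remark}
Our $H$ is the constant that the proof of \citet{achab2017} produces. The value $C(2C')^{h/(1+\beta)}/2$ in their statement is a misprint, and the bound fails with it. Take $p(x)=\min(1/2,(\lambda/x)^\alpha)$, $\beta=1$, $C=\lambda^\alpha$, $C'=C^2/2$ and $T=64$. Divide the inequality by $\lambda$, and let $\lambda\to\infty$, then $\alpha\to\infty$. With the printed value, the right-hand side tends to $0$ while the left-hand side tends to $2^{-64}$.
\end{remark}

\end{document}
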